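# An Analysis of Random non-Markov Automata Games: Implications for the Choice of Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Undiscounted Monte Carlo credit assignment is known to make the optimal observation-based policy of a non-Markov decision process a learning equilibrium, while TD(λ) can fail to do so for every λ < 1 (Pendrith & McGarity 1997). In this paper we ask what happens when the rewards are drawn at random. For a chain of $n$ observations with $K$ actions each and independent Gaussian history-dependent rewards, we show that TD(λ) stabilises the optimal policy above a sharp threshold $1/(1-\lambda)\sim\log_K n$, and we find the limiting probability in the critical window. Stability has a price, however: under any average of multi-step returns that achieves it, almost all deterministic equilibria earn a vanishing fraction of the optimal reward. For fixed λ we determine the values of the best, typical and worst of these equilibria. With two actions, the typical equilibrium is best at an intermediate λ, even without sampling noise.

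## Introduction

A direct reinforcement learning (RL) method treats observations as if they were Markov states. Pendrith and McGarity (1997) analysed such methods on non-Markov decision processes (NMDPs) as games with one automaton per observation. They showed that optimal policies are equilibria under undiscounted actual returns. They gave counter-examples for one-step, multi-step and TD(λ) returns (Sutton 1988; Watkins 1989), and concluded in favour of actual returns.

Loch and Singh (1998) nevertheless found that Sarsa(λ) works well on benchmark problems, and pointed out that the negative theory concerns the worst case. Later work includes existence theorems for fixed points (Perkins & Pendrith 2002), a repair for processes with landmark states (James & Singh 2009), and a closed-form study of one problem whose single equilibrium moves towards the optimum as λ grows (Gözel 2026). None of these says how often the optimum is unstable, or what stabilising it does to the other equilibria.

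Our approach is to lengthen the first example of Pendrith and McGarity and fill its reward schedule with random numbers. Both questions then have exact answers.

The closest counting results concern other random games (Rinott & Scarsini 2000) and NK fitness landscapes. We take the distinction between best, typical and worst equilibria from Quattropani and Scarsini (2020), who assume independent payoffs. The use of an integral operator to count local optima follows Evans and Steinsaltz (2002) and Durrett and Limic (2003). In our games the payoffs are correlated through a branching random walk, in a way that the learning method controls. From that subject we borrow the change of measure along one path (Lyons 1997) and the use of an embedded branching process (Biggins 1977).

## Random Automata Games

An episode visits observations $1,\dots,n$ in order. Each offers actions $0,\dots,K-1$, where $K\ge2$ is fixed. A *history* $h$ is a finite word of actions, and the last action of $h$ earns the reward $r(h)$. The first example of Pendrith and McGarity has this form with $n=K=2$.

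We let the $r(h)$ be independent standard normal variables, drawn once before learning starts, and call this collection the *table*. The table *below* $h$ is $g\mapsto r(hg)$, for non-empty words $g$.

Policies are deterministic throughout, so a policy is a word $\pi$ of length $n$. Its value is

$$J(\pi)=\sum_{t=1}^n r(\pi_1\cdots\pi_t).$$

The optimal value $M_n=\max_\pi J(\pi)$ is the maximum of a branching random walk. With $v=\sqrt{2\ln K}$,

$$EM_n=vn-\frac{3}{2v}\ln n+O(1),\qquad P(M_n>vn+y)\le e^{-vy}\quad(y\ge0),\tag{1}$$

and the sequence $M_n-EM_n$ is tight. The tail bound is a union bound. The other assertions follow from Theorem 3 of Addario-Berry and Reed (2009).

We write $\Phi$ for the standard normal distribution function and $\xi$ for a standard normal variable. The letters $c,C$ denote positive constants that may change from line to line. We assume $n\ge2$, and "with high probability" refers to $n\to\infty$.

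## Learning Equilibria

A *method* averages the $k$-step corrected truncated returns with probabilities $p_k$, $1\le k\le\infty$, where $k=\infty$ is the actual return. The reward $j$ steps ahead then has weight $w_j=\sum_{k>j}p_k$, so that $1=w_0\ge w_1\ge\dots\ge0$.

A policy is a *learning equilibrium* if each automaton's action maximises its averaged return when the other automata follow the policy. Let $\pi^{t,b}$ be $\pi$ with its action at $t$ changed to $b\ne\pi_t$, and put

$$G_t(\pi)=\sum_{j=0}^{n-t}w_j\,r(\pi_1\cdots\pi_{t+j}),\qquad D_{t,b}(\pi)=G_t(\pi)-G_t(\pi^{t,b}).$$

We call $D_{t,b}$ a *margin*.

**Lemma 1** *A policy is a learning equilibrium if and only if all its margins are non-negative.*

**Proof** A $k$-step return from $t$ is corrected by the value estimate at observation $t+k$. That observation is reached whichever action is taken at $t$. The corrections therefore cancel when two actions are compared, leaving $D_{t,b}$. □

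The following quantities will govern our results:

$$A_m=\sum_{j<m}w_j,\qquad B_m=\sum_{j<m}w_j^2,\qquad H_m=A_m^2/B_m\ \ge A_m.$$

Table 1 lists the *standard* methods and their *effective horizons* $H=\lim_m H_m$.

| Method | $w_j$ | $H_m$ | $H$ |
|---|---|---|---|
| $k$-step | $1$ for $j<k$, then $0$ | $\min(m,k)$ | $k$ |
| TD(λ) | $\lambda^j$ | $H\frac{1-\lambda^m}{1+\lambda^m}$ | $\frac{1+\lambda}{1-\lambda}$ |
| Monte Carlo | $1$ | $m$ | $\infty$ |

Table 1: The standard methods.

Since $\lambda\le e^{-2/H}$, every standard method satisfies

$$H_m\ge\tfrac12\min(m,H).\tag{2}$$

A TD(λ) learner that discounts by γ has weights $(\gamma\lambda)^j$. Our results apply to it with γλ in place of λ, performance still being measured by $J$.

## A Framework for the Optimal Path

### Changing the Measure

Relabelling the actions at each observation preserves the law of the table. We may therefore concentrate on the policy $0^n$, which we call the *spine*. Write $X_t=r(0^t)$ and $D_{t,b}=D_{t,b}(0^n)$. The histories beginning with $0^{t-1}b$, for $b\neq0$, form a *side tree* attached at $t$.

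Let $P_\theta$ be the law under which each $X_t$ has mean θ and the other rewards are unchanged. We use two facts about it.

First, margins increase with spine rewards and decrease with all other rewards. By the inequality of Harris (1960), events with this monotonicity are positively correlated.

Second, distinct margins use distinct side trees, so their correlation is at most $1/2$. For standard jointly normal $\xi,\xi'$ with such a correlation, considering $\xi+\xi'$ gives

$$P(\xi\le-z,\ \xi'\le-z)\le e^{-2z^2/3}\qquad(z\ge0).\tag{3}$$

Let $\mathcal C$ be the event that the spine is optimal, and let $P^*=P(\cdot\mid\mathcal C)$. The probability that the optimal policy is an equilibrium equals the $P^*$-probability that the spine is one. Put $W_t=\sum_{u=t}^n(X_u-v)$. Since $P(\mathcal C)=K^{-n}=e^{-nv^2/2}$,

$$\frac{dP^*}{dP_v}=\mathbf 1_{\mathcal C}\,e^{-vW_1}.\tag{4}$$

### Conditioning on a Convex Set

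The event $\mathcal C$ is a convex set of tables, and this allows us to control rare events under $P^*$. The next lemma collects known facts about such conditioning.

**Lemma 2** *Let ν be a finite-dimensional Gaussian law whose covariance is the orthogonal projection onto a subspace $L$. Let $\nu^*$ be ν conditioned on a closed convex set $S$ of positive probability, and let $Y=\langle u,r\rangle$.*

*(a) Each tail of $Y-E_{\nu^*}Y$ beyond $y\geq0$ has $\nu^*$-probability at most $e^{-y^2/2|u|^2}$.*

*(b) If $u\in L$ and $S+su\subseteq S$ for all $s\ge0$, then $E_{\nu^*}Y\ge E_\nu Y$.*

*(c) If $Y\ge0$ on $S$ and $E_{\nu^*}Y>0$, then $\nu^*(Y\le\varepsilon E_{\nu^*}Y)\le C\varepsilon$.*

*(d) Every law $\nu'$ satisfies $|E_{\nu'}Y-E_\nu Y|\le|u|\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}$.*

**Proof** For (a), centre ν and project $u$ onto $L$. Then

$$E_{\nu^*}e^{sY}=e^{s^2|u|^2/2}\,\nu(S-su)/\nu(S).$$

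The logarithm of the last ratio is concave in $s$ (Prékopa 1973), so it lies below its tangent $sE_{\nu^*}Y$. Chernoff's bound finishes the argument.

For (b), on each line parallel to $u$ the conditioning removes a lower half-line. Part (c) holds for all log-concave laws, with an absolute constant (Latała 1999). Part (d) follows by optimising $s$ in $sE_{\nu'}Y\le\mathrm{KL}(\nu'\|\nu)+\ln E_\nu e^{sY}$. □

**Lemma 3** *Let $\alpha_t=E^*X_t$ and $m=n-t+1$. With constants depending only on $K$:*

*(a) $P^*(\mathcal E)\le n^2P_v(\mathcal E)+o(1)$, uniformly over events $\mathcal E$.*

*(b) $\alpha_t\ge c$ and $\alpha_t\ge v-C\sqrt{(\ln n)/t}$.*

*(c) For every method, $P^*(D_{t,b}<0)\le\min\{e^{-\alpha_t^2H_m/4},\ C\sqrt{1-w_{m-1}}\}$.*

**Proof** Under $P^*$, the variable $W_1$ has the law of $M_n-vn$. By (1) and tightness, the density (4) is at most $n^2$ with high $P^*$-probability. This gives (a). Also $\mathrm{KL}(P^*\|P_v)=v(vn-EM_n)\le C\ln n$.

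Moving reward from $X_t$ to $X_{t+1}$ preserves $\mathcal C$, as does lowering a reward off the spine. By Lemma 2(b), $\alpha_1\le\dots\le\alpha_n$, and rewards off the spine have non-positive means. Thus $\alpha_t\ge E^*(X_1+\dots+X_t)/t$, and Lemma 2(d) gives the second bound in (b).

Let $V_b$ be the best total available after the first action $b$. The first reward of the optimal policy is at least $\max_b(r(b)+V_b)-\max_bV_b$. Given the $V_b$, the mean of this expression is a positive continuous function of the differences $V_b-V_0$. These differences are tight, so $\alpha_1\ge c$.

The margin has mean at least $\alpha_tA_m$, and its coefficient vector has squared length $2B_m$. Lemma 2(a) gives the first bound in (c).

For the second, let $D^\circ=\sum_{j<m}\Delta_j$ be the margin with all weights equal to 1, written as a sum of reward differences. It is non-negative on $\mathcal C$. Each $\Delta_j$ has mean at least $c$, so $E^*|\Delta_j|\le CE^*\Delta_j$ by Lemma 2(a). With $\delta=1-w_{m-1}$, it follows that $E^*|D_{t,b}-D^\circ|\le C\delta E^*D^\circ$.

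A negative margin requires $D^\circ\le\sqrt\delta\,E^*D^\circ$ or $|D_{t,b}-D^\circ|>\sqrt\delta\,E^*D^\circ$. Lemma 2(c) and Markov's inequality bound both probabilities by $C\sqrt\delta$. □

## Analysis of the Stability of the Optimal Policy

**Theorem 1** *For any sequence of standard methods, with effective horizons $H=H(n)$, the optimal policy is a learning equilibrium with probability $e^{-\mu_n}+o(1)$, where*

$$\mu_n=(K-1)\,n\,\Phi\big(-\sqrt{H\ln K}\big).$$

*In particular, if $H=2\log_Kn-\log_K\ln n+x+o(1)$, this probability tends to*

$$\exp\Big(-\frac{(K-1)K^{-x/2}}{2\sqrt\pi}\Big).$$

**Proof** By passing to subsequences, we may assume that each case distinction below goes the same way for all $n$.

If $H\to\infty$, then $w_j\to1$ for each fixed $j$. Use the second bound of Lemma 3(c) for $m\le m_0$ and the first, with (2), for $m>m_0$. Letting $m_0$ grow slowly, we find for any non-random set $T$ of observations that

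$$P^*(\text{some margin at some }t\in T\text{ is negative})\le o(1)+K|T|e^{-cH}.\tag{5}$$

This settles the case $H>\ln^2n$, in which $\mu_n\to0$.

Now assume $H\le\ln^2n$. Then $A_n\le\ln^2n$, and the weights with $j\ge\ln^6n$ have a sum smaller than any power of $1/n$. Put

$$z=\sqrt{H\ln K}=v\sqrt{H/2},\qquad \ell=\lfloor n^{1/10}\rfloor,\qquad d=\lceil n^{1/20}\rceil,\qquad\eta=n^{-1/50}.$$

*Step 1: blocks.* Divide the observations into consecutive blocks with lengths between $\ell$ and $2\ell$. Let $\mathcal F$ be generated by the block sums of the spine rewards, and let $\nu=P(\cdot\mid\mathcal F)=P_v(\cdot\mid\mathcal F)$. Then $P^*(\cdot\mid\mathcal F)$ is ν conditioned on $\mathcal C$.

Call a block *high* if $W_t\ge3\ell$ at its first observation, and *low* otherwise. We claim that with high $P^*$-probability:

1. every block average is within $\ell^{-1/3}$ of $v$;
2. $\nu(\mathcal C)\ge n^{-3}$;
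3. at most $n^{4/5}$ blocks are low.

Property 1 follows from Gaussian tail bounds and Lemma 3(a). Property 2 follows from the same lemma, because $P_v(\mathcal C\cap\{\nu(\mathcal C)<n^{-3}\})\le n^{-3}$.

For property 3, with high probability $M_t\le vt+\ell$ for all $t\le n$ and $M_n\ge vn-\ell$. By symmetry this also holds under $P^*$, where it implies $W_t\ge-2\ell$ for all $t$. Each low block then gives a visit of $W$ to $[-3\ell,3\ell]$.

Under $P_v$, the sequence $W$ read backwards is a centred Gaussian random walk. From any starting point, its expected number of visits to this interval in $n$ steps is at most $C\ell\sqrt n\le Cn^{3/5}$. Each further $2Cn^{3/5}$ visits therefore have conditional probability at most $1/2$. Hence $n^{4/5}$ visits have probability at most $\exp(-cn^{1/5})$, and Lemma 3(a) proves the claim.

We work on this $\mathcal F$-measurable event from now on. An observation is *central* if its block has at least $d$ observations on each side of it. It is *regular* if it is central and its block is high. There are $(1-o(1))n$ regular observations.

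*Step 2: if $\mu_n$ is bounded, only regular observations matter.* In this case $H\ge c\ln n$ and $e^{-z^2/2}=O((\ln n)/n)$.

The first and last $\ln^6n$ observations are handled by (5). For all the others, Lemma 3(b,c) gives $P^*(D_{t,b}<0)\le(1+o(1))e^{-z^2/2}$. The non-central observations form a non-random set of size $O(n^{19/20})$, so they contribute $o(1)$.

For central observations in low blocks we repeat the argument conditionally on $\mathcal F$. The relative entropy of $P^*(\cdot\mid\mathcal F)$ with respect to ν is at most $3\ln n$. By Lemma 2(b), the conditional spine means increase within a block, and the other conditional means are non-positive. By Lemma 2(d), the first $d$ spine means of a block average at least

$$v-\ell^{-1/3}-\sqrt{6(\ln n)/d}\ \ge\ v-\eta,$$

and every spine mean is at least $-C\sqrt{\ln n}$.

Thus a central margin has conditional mean at least $(v-\eta)A_d-o(1/n)$. By Lemma 2(a), it is negative with conditional probability at most $(1+o(1))e^{-z^2/2}$. Low blocks contain at most $2n^{9/10}$ observations, so they too contribute $o(1)$.

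*Step 3: removing the conditioning.* A *piece* consists of the spine rewards of one block and the side trees attached to it. The pieces are independent under ν. Moreover $\mathcal C=\bigcap_i\mathcal C_i$, where $\mathcal C_i$ says that for every $t$ in block $i$, no complete path through a side tree attached at $t$ has reward sum above $v(n-t+1)+W_t$. Given $\mathcal F$, this event depends only on piece $i$.

Under ν, the change in $W$ from the start of a block to any point in it is Gaussian. Its mean is at most $2\ell^{2/3}$ in absolute value and its variance is at most $2\ell$. So $W_t\ge\ell$ throughout a high block, except with probability $e^{-c\ell}$. By (1), $\nu(\mathcal C_i)\ge1-e^{-c\ell}$. Conditioning on $\mathcal C$ therefore changes the joint law of the high pieces by $o(1)$ in total variation.

We can sample from ν by drawing a table $\tilde r$ from $P_v$, independently of $\mathcal F$, and shifting the spine rewards of each block by a constant to match its prescribed sum. With high probability all these shifts are at most $2\ell^{-1/3}$.

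Let $\tilde D_{t,b}$ be the sum of the first $d$ terms of the margin in $\tilde r$. The remaining terms of $D_{t,b}$ are negligible, since by Lemma 3(a) all rewards entering the spine's margins are at most $n$ in absolute value with high probability. We have obtained a coupling in which, with high probability,

$$|D_{t,b}-\tilde D_{t,b}|\le\eta\quad\text{for all regular }t\text{ and all }b.$$

*Step 4: counting.* Fix either sign and consider the events $\{\tilde D_{t,b}<\pm\eta\}$ for regular $t$, given $\mathcal F$. The variable $\tilde D_{t,b}$ is normal with mean $vA_d$ and variance $2B_d$, so each event has probability $(1+o(1))\Phi(-z)$. Each is independent of the collection of events at distance $d$ or more.

If $\mu_n>n^{1/10}$, we can select $cn/d$ independent events, each of probability at least $cn^{-9/10}$. With high probability one occurs.

If $\mu_n\le n^{1/10}$, then $e^{-z^2/2}\le n^{-9/10+o(1)}$, and we use the Chen–Stein bound (Arratia, Goldstein, & Gordon 1989). For events of probabilities $q_i$, each independent of the collection outside its neighbourhood, it bounds $|P(\text{none occurs})-e^{-\sum q_i}|$ by the sum of $q_iq_j$ over neighbouring pairs (including $i=j$), plus the sum of the joint probabilities of distinct neighbours. By (3), this error is

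$$O(nd\,e^{-2z^2/3})\le n^{1+1/20-6/5+o(1)}\to0.$$

In both cases, all regular margins are non-negative with probability $e^{-\mu_n}+o(1)$. This suffices if $\mu_n\to\infty$, and Step 2 completes the proof if $\mu_n$ is bounded. The last assertion follows from $\Phi(-z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. □

The thresholds are thus $k\sim2\log_Kn$ for $k$-step returns and $1/(1-\lambda)\sim\log_Kn$ for TD(λ). A logarithmic look-ahead suffices even though every reward depends on the entire history.

If rewards are observed with independent unit-variance noise, they contribute variance $\sum_jw_j^2$ to a long return. This sum is at least $H/4$ for the standard methods, so it must grow with $n$. The next result shows that other averages avoid this growth. Averaged returns have been studied for variance reduction by Daley, White, and Machado (2024), and hyperbolic weights as a form of discounting by Fedus et al. (2019).

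**Theorem 2** *For every $\varepsilon>0$ there is a τ such that the weights $w_j=\tau/(\tau+j)$ make the optimal policy a learning equilibrium with probability at least $1-\varepsilon$, for every $n$. These weights satisfy $\sum_jw_j^2\le1+\tau$.*

**Proof** Let $\tau\ge1$. Comparison with integrals gives $A_m\ge\tau\ln(1+m/\tau)$ and $B_m\le1+\tau$. Hence $H_m\ge c\tau\ln(1+m/\tau)$ for $m\ge\tau$, while $H_m\ge m/2$ for $m\le\tau$. By Lemma 3, the probability of a negative margin is at most

$$C\sum_{m\le m_0}\sqrt{m/\tau}+K\sum_{m>m_0}e^{-cm}+K\sum_{m\ge\tau}(1+m/\tau)^{-c\tau}.$$

Choose $m_0$ large and then τ large. □

We now ask what stabilising the optimum does to the other policies.

**Theorem 3** *Consider any sequence of methods, standard or not.*

*(a) If $A_n$ is bounded, then with high probability the optimal policy is not a learning equilibrium.*

*(b) If $A_n\to\infty$, then with high probability there are $K^{n-o(n)}$ learning equilibria. For each fixed $\varepsilon>0$, with high probability all but a fraction $e^{-\varepsilon^2n/4}$ of them have $|J|\le\varepsilon n$.*

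**Proof** (a) Under $P_v$ we have $\sum_t|G_t(0^n)|\le A_n\sum_t|X_t|\le Cn$, except with probability $e^{-cn}$. At least half of the $G_t(0^n)$ are then at most $2C$. Given the spine, the competing returns are independent centred normals of variance at least 1. So the spine is an equilibrium with $P_v$-probability at most $e^{-cn}$, and Lemma 3(a) applies.

(b) Put $\theta=A_n^{-1/8}$ and $k=\lceil n/\sqrt{A_n}\rceil=o(n)$. The weights decrease, so $H_m\ge A_k\ge\sqrt{A_n}$ for $m\ge k$. The probability

$$P_\theta(D_{t,b}\ge0)=\Phi\big(\theta\sqrt{H_{n-t+1}/2}\big)$$

is always at least $1/2$, and tends to 1 uniformly for $t\le n-k$.

Let $\mathcal E_s$ be the event that the spine's margins at all $t>s$ are non-negative. Harris's inequality gives a sequence $\delta_n\to0$ such that

$$P_\theta(\mathcal E_0)\ge e^{-\delta_ns}P_\theta(\mathcal E_s)\qquad(0\le s\le n).$$

Define

$$Y=K^{-n}\sum_{\pi\text{ an equilibrium}}e^{\theta J(\pi)-n\theta^2/2},$$

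so that $EY=P_\theta(\mathcal E_0)\ge e^{-\delta_nn}$.

A fraction $(K-1)K^{-s}$ of the ordered pairs of policies first differ at $s$. For such a pair, discard the equilibrium conditions at $t\le s$. The remaining conditions concern disjoint subtrees, so the product of the two summands has mean at most $e^{\theta^2s}P_\theta(\mathcal E_s)^2$. Including the identical pairs,

$$\frac{EY^2}{(EY)^2}\le\sum_{s=1}^n(K-1)K^{-s}e^{(\theta^2+2\delta_n)s}+K^{-n}e^{(\theta^2+2\delta_n)n}\longrightarrow1.$$

With high probability, therefore, $Y\ge e^{-\delta_nn}/2$ and $M_n\le(v+1)n$. This requires $K^ne^{-o(n)}$ equilibria. The expected number of all policies with $|J|>\varepsilon n$ is at most $2K^ne^{-\varepsilon^2n/2}$, and Markov's inequality completes the proof. □

Any method that stabilises the optimum with probability bounded away from zero falls under (b). Almost all its equilibria then earn a vanishing fraction of the optimal reward. In contrast, the one-step method has a single equilibrium, the greedy path. For $K=2$ this earns $1/\sqrt\pi$ per step, about 48% of the optimum.

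## Analysis of the Equilibria for Fixed λ

We now fix $0<\lambda<1$ and allow constants to depend on it. On $L^2$ of the standard normal law, define

$$(Rf)(u)=Ef\big(\lambda u+\sqrt{1-\lambda^2}\,\xi\big),\qquad F(u)=\Phi\big(u+\theta\sqrt H\big)^{K-1},$$

where $F$ acts by multiplication. The eigenfunctions of $R$ are the Hermite polynomials, with eigenvalues $1,\lambda,\lambda^2,\dots$.

The operator $\sqrt F R\sqrt F$ is compact and self-adjoint, and has a positive kernel. Its norm $\rho(\theta)\in(0,1)$ is therefore a simple eigenvalue with a positive eigenfunction. As a simple isolated eigenvalue of $RF$, it is smooth in θ and λ, including at $\lambda=0$. Put

$$\Lambda(\theta)=\ln K+\theta^2/2+\ln\rho(\theta),\qquad\Sigma(x)=\inf_\theta\,[\Lambda(\theta)-\theta x].$$

To construct equilibria we need words whose margins survive extension. Let $Z(h)\ge0$ be the supremum of $G_1$ over all finite words, including the empty word, in the table below $h$. It has finite mean, because the largest absolute reward at depth $j$ has mean $O(\sqrt j)$. By Gaussian concentration, $P(Z(h)>y)\le Ce^{-cy^2}$.

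Call a word π of length $m$ *safe* if its margins in the $m$-step process satisfy

$$D_{t,b}(\pi)\ge\lambda^{m-t+1}Z(\pi^{t,b})\quad\text{for all }t,b.$$

Call it *robust* if also $G_1(\pi)\ge0$.

Appending a word $g$ to π adds to $D_{t,b}$ the difference between the returns of $g$ below π and below $\pi^{t,b}$, multiplied by $\lambda^{m-t+1}$. This gives the following *extension rule*. If π is safe, and $g$ is an equilibrium with $G_1\ge0$ in the table below π, then $\pi g$ is an equilibrium. If π is robust, then also $G_1(\pi g)\ge0$.

**Lemma 4** *For each θ, the $P_\theta$-probabilities that $0^n$ is an equilibrium and that it is robust are both $\rho(\theta)^ne^{o(n)}$.*

**Proof** Let $D^\infty_{t,b}$ be the margins of the infinite word $00\cdots$, and let $q_n(\theta)$ be the $P_\theta$-probability that they are non-negative for all $t\le n$. The standardised returns along this word form a stationary Markov chain $(U_t)$ with transition operator $R$. Integrating out the side trees gives

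$$q_n(\theta)=E\prod_{t=1}^nF(U_t)=\big\langle\sqrt F,(\sqrt FR\sqrt F)^{n-1}\sqrt F\big\rangle=\rho(\theta)^ne^{o(n)}.\tag{6}$$

Except with probability $e^{-cn^2}$, we have $|D^\infty_{t,b}-D_{t,b}|\le n\lambda^{n-t+1}$ for all $t,b$, and every $Z$ in the safety conditions is at most $n$. Fix $\varepsilon>0$ and let $k=\lceil\sqrt n\rceil$, so that $2n\lambda^k\le\varepsilon$ for large $n$.

Raising θ by ε raises every margin by at least ε. The probability of equilibrium is therefore at most $q_{n-k}(\theta+\varepsilon)+e^{-cn^2}$. Likewise, the safety conditions for $t\le n-k$ hold with probability at least $q_{n-k}(\theta-\varepsilon)-e^{-cn^2}$.

Each of the remaining $O(k)$ conditions for robustness asks one spine reward to exceed an independent variable with bounded second moment. Each thus has probability at least $c$, and by Harris's inequality they cost a factor no smaller than $e^{-Ck}$. Robust words are equilibria, so letting $\varepsilon\to0$ proves both assertions. □

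**Theorem 4** *The function Σ is finite and concave. It has a positive maximum, attained only at $x_{\rm typ}=\Lambda'(0)$, and two zeros $x_{\min},x_{\max}$, with*

$$0<x_{\min}<x_{\rm typ}<x_{\max}<v.$$

*Let $N_n(I)$ count the TD(λ) learning equilibria with $J/n\in I$. Almost surely, for every open interval $I$ meeting $(x_{\min},x_{\max})$,*

$$\frac1n\ln N_n(I)\to\sup_I\Sigma,$$

*and the rewards per step of the worst and best equilibria tend to $x_{\min}$ and $x_{\max}$. In particular, almost all equilibria earn $x_{\rm typ}+o(1)$ per step.*

**Proof** *Step 1: expected counts.* By Lemma 4,

$$\frac1n\ln E\sum_{\pi\text{ an equilibrium}}e^{\theta J(\pi)}\to\Lambda(\theta),$$

and the same holds for robust words. In particular, Λ is convex.

The spine is an equilibrium with all its rewards in a given unit interval with probability at least $e^{-Cn}$. Using $[x,x+1]$ and $[x-1,x]$ shows that $\Lambda(\theta)\ge\theta x-C(x)$ for all θ. So Σ is finite, and hence continuous.

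Since Λ is finite and differentiable, the Gärtner–Ellis theorem (Dembo & Zeitouni 1998, Theorem 2.3.6) gives $n^{-1}\ln EN_n(I)\to\sup_I\Sigma$ for open intervals. The same holds for robust words. Markov's inequality and the Borel–Cantelli lemma give the almost sure upper bounds, and show that $N_n(I)=0$ eventually if $\sup_I\Sigma<0$.

*Step 2: the shape of Σ.* Its maximum is $\Lambda(0)$, attained only at $\Lambda'(0)$. At $\theta=0$, the Hermite expansion gives $\rho\ge\langle F,RF\rangle/EF>EF=1/K$, so $\Lambda(0)>0$. Also $\Sigma(v)\le\Lambda(v)-v^2=\ln\rho(v)<0$.

It remains to show that $\Sigma(0)<0$. Let $\kappa=(K-1)\sqrt{2/\pi}$ and $f(u)=K\Phi(u)^{K-1}e^{-\kappa u}$. Strict concavity of $\ln\Phi$ gives $f\le K2^{1-K}\le1$, with $f<1$ away from 0. Also $f$ vanishes at infinity. Hence

$$\beta=\sup_yEf\big(y+\sqrt{1-\lambda^2}\,\xi\big)<1.$$

In (6), write each $KF(U_t)$ as a value of $f$ times an exponential. Tilting by these exponentials changes only the means of the $U_t$, and $\operatorname{Var}\sum_tU_t\le nH$. Successive conditioning gives

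$$K^nq_n(\theta)\le\beta^{n-1}\exp\big(n\kappa\theta\sqrt H+n\kappa^2H/2\big).$$

Thus $\Sigma(0)\le\Lambda(-\kappa\sqrt H)\le\ln\beta<0$.

*Step 3: an embedded branching process.* Fix $x$ and $0<\varepsilon<\Sigma(x)$. Call $hg$ a *child* of $h$ if:

- $g$ has length $m$ and its actions sum to 0 modulo $K$;
- in the table below $h$, the word $g$ is robust and $|J(g)/m-x|<\varepsilon$.

By Step 1 and symmetry, we can fix $m$ so large that the mean number of children is $\zeta\ge e^{m(\Sigma(x)-\varepsilon)}>1$.

Changing one action changes the sum modulo $K$. The variables $Z$ used to select children therefore never involve the table below a possible child. Consequently the descendants of $h$ form a Galton–Watson process with bounded offspring.

Call $h$ *fertile* if the size of generation $k$, divided by $\zeta^k$, has a positive limit. This depends only on the table below $h$. It has a probability $q>0$, because the ratio is an $L^2$-bounded martingale of mean 1.

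Write $n=|h|+km+i$ with $0\le i<m$. Independently, each member of generation $k$ has probability at least $c$ of the following event: in the next $i$ levels, the rewards of $0^i$ lie in $[0,1]$ and all others are negative. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for every fertile $h$, a fraction at least $c/2$ have this property for all large $n$.

If $h$ is also safe, the extension rule turns each such member into an equilibrium of length $n$. Then

$$\liminf_n\frac1n\ln N_n\big((x-2\varepsilon,x+2\varepsilon)\big)\ge\Sigma(x)-\varepsilon.\tag{7}$$

*Step 4: a safe fertile word exists almost surely.* Let π maximise $G_1$ among words of length $k$. Its margins are non-negative, because $G_1(\pi)-G_1(\pi^{t,b})=\lambda^{t-1}D_{t,b}(\pi)$.

Condition on the convex event $\pi=0^k$. Rewards off the spine have non-positive means, by Lemma 2(b). The return $G_t(\pi)$ is the largest return $V$ available below $0^{t-1}$. By symmetry, its mean is unchanged if we condition only on π beginning with $0^{t-1}$. Given the rewards outside that subtree, this event says that $V$ exceeds a threshold. The conditional mean is thus at least $EV\ge E\max_br(b)>0$.

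Lemma 2(c) now gives $P(D_{t,b}(\pi)\le y)\le Cy$, uniformly in $k$ and over the alternatives at $t$. Writing $j=k-t+1$, a union bound shows that with probability at least $1-Cy$,

$$D_{t,b}(\pi)>y\lambda^{j/2}\quad\text{for all }t,b.\tag{8}$$

Given (8), the word $\pi0$ is safe provided that, for some number $a$,

$$r(\pi0)\ge a,\qquad r(\pi b)+\lambda Z(\pi b)\le a\ \ (b\ne0),\qquad Z(\pi^{t,b})\le a+y\lambda^{-j/2}\ \ (\text{all }t,b).$$

Condition on the first $k$ levels of the table. By Markov's inequality, we can choose $a=a(y)$, independently of $k$, so that the last two groups of conditions hold with probability at least $1/2$. These conditions, the reward $r(\pi0)$ and the fertility of $\pi0$ are independent.

Thus, with probability at least $1-Cy$, the conditional probability that a safe fertile word exists is at least $q\Phi(-a)/2$. As $k\to\infty$, this conditional probability tends to the indicator of existence, by Lévy's zero–one law. So such a word exists with probability at least $1-Cy$, for every $y>0$.

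Therefore (7) holds almost surely. Taking rational $x$ and ε completes the proof. □

Finally, we describe how these values depend on λ.

**Theorem 5** *As $\lambda\to1$, with $H=(1+\lambda)/(1-\lambda)$,*

$$v-x_{\max}\sim\frac{K-1}{v}\,\Phi\big(-\sqrt{H\ln K}\big),\qquad x_{\rm typ}=O\Big(\sqrt{\frac{\ln H}{H}}\Big).$$

*As $\lambda\to0$,*

$$x_{\rm typ}=e_K\big[1+(2\sigma_K^2-1)\lambda\big]+O(\lambda^2),$$

*where $e_K$ and $\sigma_K^2$ are the mean and variance of the maximum of $K$ independent standard normals. For $K=2$, the maximum of $x_{\rm typ}$ is attained at some λ strictly between 0 and 1.*

**Proof** Let $\psi=-\ln\rho$ and $p=(K-1)\Phi(-v\sqrt{H/2})$. Harris's inequality gives

$$0\le\psi(\theta)\le-(K-1)\ln\Phi\big(\theta\sqrt{H/2}\big).\tag{9}$$

In particular, $\psi(\theta)\le(1+o(1))p$ uniformly for $|\theta-v|\le H^{-2}$.

For a matching bound at $\theta=v$, take $s=\lceil H^4\rceil$ and $g=\lceil H^3\rceil$. Let $T=FRF\cdots RF$ have $s$ factors $F$, so that $\|T\|\le1$ and $\langle1,T1\rangle=q_s$. In (6), keep only runs of $s$ factors, with $2g$ transitions between successive runs. Since $R^g$ is within $\lambda^g$ of the projection onto constants,

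$$\rho(v)^{s+2g}\le\|R^gTR^g\|\le q_s(v)+2\lambda^g.$$

Here $\lambda^g\le e^{-2H^2}=o(p)$. Bonferroni's inequality and (3) give $q_s(v)\le1-sp+s^2p^{4/3+o(1)}$. Since $p$ is exponentially small in $H$, we obtain $\psi(v)\sim p$.

For $y=O(p)$, consider the convex function

$$\Lambda(\theta)-\theta(v-y)=\tfrac12(\theta-v)^2-\psi(\theta)+\theta y.$$

It is larger at $\theta=v\pm H^{-2}$ than at $v$, so its minimum lies between those points. Our bounds then give $\Sigma(v-y)=vy-p+o(p)$. This proves the formula for $x_{\max}$.

For $\theta>0$, convexity gives

$$x_{\rm typ}\le\frac{\Lambda(2\theta)-\Lambda(\theta)}{\theta}\le\frac{3\theta}{2}+\frac{\psi(\theta)}{\theta}.$$

Take $\theta=2\sqrt{(\ln H)/H}$. Then $\psi(\theta)=O(1/H)$ by (9), which proves the bound on $x_{\rm typ}$.

For small λ, use $u=\theta\sqrt H$ as the parameter, and let $a(u)=E\Phi(\xi+u)^{K-1}$. At $\lambda=0$ the operator has rank one, with eigenvalue $a(u)$ and eigenfunction $\sqrt F$. The derivative of $R$ there is the projection onto the first Hermite polynomial, and $E[\xi F(\xi)]=a'(u)$. First-order perturbation gives

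$$\ln\rho=\ln a(u)+\lambda\big(a'(u)/a(u)\big)^2+O(\lambda^2),$$

with a remainder that is smooth in $u$.

Now $Ke^{u^2/2}a(u)$ is the moment generating function of the maximum of $K$ standard normals. Hence $(\ln a)'(0)=e_K$ and $(\ln a)''(0)=\sigma_K^2-1$. Differentiating at $u=0$ and multiplying by $\sqrt H=1+\lambda+O(\lambda^2)$ gives the expansion.

For $K=2$ we have $2\sigma_2^2-1=1-2/\pi>0$. Thus $x_{\rm typ}$ is continuous in λ, increases initially, and tends to 0 as $\lambda\to1$. □

So although a fixed λ fails to stabilise the optimum in long episodes, the loss per step at its best equilibrium is exponentially small in $1/(1-\lambda)$. Even its worst equilibrium earns a positive fraction of the optimum. By Theorem 3, that is more than almost every Monte Carlo equilibrium earns.

## From Counting Equilibria to Reaching Them

Our typical equilibrium is one chosen uniformly. A learning algorithm weights equilibria by their basins of attraction, and we have not determined those weights. Theorem 4 does bound the value of any deterministic equilibrium at which TD(λ) settles, however it gets there. Theorem 3 leaves open whether a Monte Carlo learner can efficiently find one of its exponentially rare good equilibria.

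We have also not treated mixed equilibria, or processes in which actions affect later observations. In the latter case the corrections in Lemma 1 no longer cancel, and the threshold may depend on how informative the observations are.

## Conclusions

In random chains, keeping the optimal policy stable requires much less than actual returns. A logarithmic effective horizon is the sharp requirement for the standard methods, and a fixed hyperbolic trace works with any prescribed confidence at all episode lengths.

Stability of the optimum is nevertheless an incomplete criterion for choosing a return. Every average of multi-step returns that achieves it also stabilises $K^{n-o(n)}$ other policies, nearly all of them poor. With two actions, the quality of the typical equilibrium favours an intermediate λ, for reasons that do not involve sampling variance.

## References

Addario-Berry, L., and Reed, B. 2009. Minima in branching random walks. *Annals of Probability* 37(3):1044–1079.

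Arratia, R.; Goldstein, L.; and Gordon, L. 1989. Two moments suffice for Poisson approximations: The Chen–Stein method. *Annals of Probability* 17(1):9–25.

Biggins, J. 1977. Chernoff's theorem in the branching random walk. *Journal of Applied Probability* 14:630–636.

Daley, B.; White, M.; and Machado, M. 2024. Averaging n-step returns reduces variance in reinforcement learning. In *Proc. of the 41st Int. Conf. on Machine Learning.*

Dembo, A., and Zeitouni, O. 1998. *Large Deviations Techniques and Applications.* 2nd ed. Springer.

Durrett, R., and Limic, V. 2003. Rigorous results for the NK model. *Annals of Probability* 31(4):1713–1753.

Evans, S., and Steinsaltz, D. 2002. Estimating some features of NK fitness landscapes. *Annals of Applied Probability* 12(4):1299–1321.

Fedus, W.; Gelada, C.; Bengio, Y.; Bellemare, M.; and Larochelle, H. 2019. Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865.

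Gözel, I. 2026. Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228.

Harris, T. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society* 56:13–20.

James, M., and Singh, S. 2009. SarsaLandmark: An algorithm for learning in POMDPs with landmarks. In *Proc. of AAMAS.*

Latała, R. 1999. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis,* 123–127. Cambridge Univ. Press.

Loch, J., and Singh, S. 1998. Using eligibility traces to find the best memoryless policy in partially observable Markov decision processes. In *Proc. of the 15th Int. Conf. on Machine Learning.*

Lyons, R. 1997. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes,* 217–221. Springer.

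Pendrith, M., and McGarity, M. 1997. An analysis of non-Markov automata games: Implications for reinforcement learning. In AAAI Technical Report WS-97-10.

Perkins, T., and Pendrith, M. 2002. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *Proc. of the 19th Int. Conf. on Machine Learning,* 490–497.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34:335–343.

Quattropani, M., and Scarsini, M. 2020. Efficiency of equilibria in games with random payoffs. arXiv:2007.08518.

Rinott, Y., and Scarsini, M. 2000. On the number of pure strategy Nash equilibria in random games. *Games and Economic Behavior* 33(2):274–293.

Sutton, R. 1988. Learning to predict by the methods of temporal differences. *Machine Learning* 3:9–44.

Watkins, C. 1989. *Learning from Delayed Rewards.* Ph.D. Thesis, King's College, Cambridge.
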